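\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{The Degree Staircase: Exact Low-Degree Limits\\ of Multi-Modal Learning in Spiked Matrix-Tensor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
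When spiked matrices and tensors share latent vectors, learning one modality can unlock the next. We show that this order of learning is visible in the optimal error of polynomial estimators, and we compute its price. For every finite system of such modalities with Gaussian priors and generic signal strengths, the degree-$D$ minimum mean square error is a staircase in $D$. For $(\log N)^k\ll D\ll(\log N)^{k+1}$ it converges to the error at the fixed point of state evolution reached after $k$ instabilities. The costs of the stages of a curriculum therefore multiply. For the matrix-tensor model of Tabanelli, Mergny, Zdeborov\'a and Krzakala we obtain the whole profile with sharp constants. The tensor becomes learnable at degree $D_2=\log^2N/(2\log\mu_1\log\mu_2)$, where $\mu_1$ and $\mu_2$ measure the distances to the two weak recovery thresholds. The limiting error is constant between consecutive integer multiples of $D_2$ and is given by a capacity of a space of trees. On the first of these steps, sequential PCA has exactly the optimal error for the two new tensor factors. The Bayes-AMP error is reached only in the limit of infinitely many steps.
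\end{abstract}

\section{Introduction}

Many learning problems are solved in stages: a feature that is out of reach at first becomes easy once another one has been found. This is the staircase effect \cite{abbe}, and it is a main argument for curricula in multi-modal learning. The effect is usually established by following a particular algorithm. One would like to know whether the stages belong to the problem itself. Does an estimator that uses all modalities at once, in an arbitrary way, still pay for each stage? How much does it pay?

Tabanelli, Mergny, Zdeborov\'a and Krzakala \cite{tmzk} introduced a model in which these questions are precise. A spiked matrix and a spiked tensor share one factor. The tensor alone is believed to be intractable, yet Bayesian Approximate Message Passing (Bayes-AMP) learns it with the help of the matrix. So does a sequential method that runs principal component analysis (PCA) twice. We measure the cost of these stages by the degree of a polynomial estimator \cite{sw22,survey}, a measure of complexity that imposes no order on the use of the data.

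\myparagraph{The multi-modal model ---} There are finitely many \emph{species} $s$, with independent latent vectors $w_s\sim\mathsf N(0,I_{N_s})$, where $N_s=\lfloor\alpha_sN\rfloor$. There are finitely many \emph{channels} $e$. A channel has a strength $\lambda_e>0$ and $p_e\ge2$ ordered \emph{legs}, of species $s(e,1),\dots,s(e,p_e)$, with repetitions allowed. We observe
\begin{equation}\label{eq:model}
Y_e=\sqrt{\lambda_e}\,N^{-(p_e-1)/2}\;w_{s(e,1)}\otimes\dots\otimes w_{s(e,p_e)}+Z_e ,
\end{equation}
where all entries of all the $Z_e$ are independent standard Gaussians. The parameters are fixed and $N\to\infty$. Since signs may not be identifiable, the target is $w_sw_s^T$, and we study
\[
\MMSE_s^{\le D}=\inf_{\deg f\le D}\ N_s^{-2}\,\E\|f(Y)-w_sw_s^T\|_F^2 .
\]
The zero estimator has error $1+o(1)$. The \emph{matrix-tensor model} of \cite{tmzk} has four species, $\alpha_1=1$, a matrix on $(1,2)$ of strength $1/\Delta_m$, and a tensor on $(1,3,4)$ of strength $1/\Delta_t$.

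\myparagraph{Main results ---}
\begin{enumerate}[label=\roman*),leftmargin=1.8em]
\item State evolution defines an increasing sequence of fixed points $0=q^{(0)},q^{(1)},\dots,q^{(L)}$, each reached through the instabilities of the previous one. For every model \eqref{eq:model} with generic strengths, we prove that
\[
\MMSE_s^{\le D}\to1-\big(q^{(k)}_s\big)^2\qquad\text{when }(\log N)^k\ll D\ll(\log N)^{k+1}
\]
(Theorem~\ref{th:stair}). A vector that is unlocked at stage $k$ thus has degree complexity $\Theta((\log N)^k)$.

\item For the matrix-tensor model we find the sharp degree thresholds $D_1=\log N/\log\mu_1$ for the matrix and $D_2=\log^2N/(2\log\mu_1\log\mu_2)$ for the tensor. Here $\mu_1=\sqrt{\alpha_2}/\Delta_m$ and $\mu_2=\delta_c/\Delta_t$, where $\delta_c$ is the tensor threshold of \cite{tmzk}.

\item We also resolve the scale $D\asymp\log^2N$ (Theorem~\ref{th:exact}). Degree is useful only in whole multiples of $D_2$, and the limiting error between $nD_2$ and $(n+1)D_2$ has a variational formula. For $n=1$ and the species $3$ and $4$, it is the error of sequential PCA. It stays strictly above the Bayes-AMP error for every $n$ and converges to it as $n\to\infty$.
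\end{enumerate}
The two successful algorithms of \cite{tmzk} are therefore the two ends of one hierarchy of optimal estimators. The results are unconditional. They concern polynomial estimators, and we do not claim lower bounds against all efficient algorithms.

\myparagraph{Related works ---}

\textbf{Low-degree estimation} was initiated by Schramm and Wein \cite{sw22}. Sohn and Wein \cite{sw25} obtained sharp thresholds by a duality method that we use; see also \cite{fs}. For the spiked Wigner model, Montanari and Wein \cite{mw} identified the constant-degree MMSE with the AMP error. Li \cite{li} reached degree $o(N^{1/60})$ for priors of nonzero mean. Fu, Jones, Sohn and Wein \cite{fjsw} reached degree $o(N)$ at stable fixed points, and showed that degree $O(\log N)$ comes arbitrarily close to the AMP error. These works allow general priors, but their model has at most one stage. The new difficulty here is to prove a sharp bound at an \emph{unstable} fixed point, for degrees far above $\log N$.

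\textbf{Tools.} One application of our operator $K_q$ to the target gives the averaged conditional cumulant certificate of Li \cite{li}. At an unstable fixed point the norm of this certificate diverges. We remove the divergent terms, expand them again around the previous fixed point, and repeat. Our estimators extend the self-avoiding walks of \cite{hs} and are related to the explicit polynomials of \cite{fjsw}. We use tensor diagrams as in \cite{kmw}, and the language of flows and capacities on trees from \cite{lyons}.

\textbf{Degree and running time.} A common heuristic is that degree $O(\log N)$ captures polynomial time on natural problems \cite[Hypothesis 3.1]{survey}. Counterexamples to low-degree predictions are known for testing \cite{hw,bhjk,mao,jv,cl} and for reconstruction on trees \cite{km}. Our theorems show that in the models \eqref{eq:model} the heuristic must be corrected by exactly one factor $\log N$ for each stage after the first.

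\textbf{Staircases} were studied for neural networks in \cite{abbe} and for AMP in multi-index models in \cite{troiani}. The symmetric matrix-tensor model \cite{marvels} is the case of \eqref{eq:model} with one species, and has at most one stage.

\section{Definitions}\label{sec:def}

\myparagraph{Notations ---} Inequalities between vectors are entrywise, and $p=\max_ep_e$. The positive constants $c,C$ do not depend on $N$ or $D$. A \emph{move} of species $s$ is a pair $(e,a)$ with $s(e,a)=s$.

\myparagraph{State Evolution ---} The state evolution of Bayes-AMP is the monotone map
\begin{equation}\label{eq:se}
F_s(q)=\frac{\gamma_s(q)}{1+\gamma_s(q)},\qquad \gamma_s(q)=\sum_{(e,a):\,s(e,a)=s}\lambda_e\prod_{b\ne a}\alpha_{s(e,b)}\,q_{s(e,b)} .
\end{equation}
Our proofs use only this formula, and no AMP theory. Let $q$ be a fixed point with support $A$. Then
\begin{equation}\label{eq:closed}
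\text{no channel has exactly one leg whose species is outside }A .
\end{equation}
Hence the Jacobian $J$ of $F$ at $q$ has no nonzero entries between $A$ and $A^c$. On $A^c$ the matrix $(\alpha_sJ_{sr})$ is symmetric, so $J$ splits there into irreducible blocks. Let $U\subseteq A^c$ be the union of the blocks whose Perron root exceeds $1$, and let $v$ be the sum of their Perron vectors.

Suppose $U\neq\emptyset$. There is $\kappa>1$ such that $F(q+\epsilon v)\ge q+\kappa\epsilon v$ for all small $\epsilon>0$. The iterates of $F$ from $q+\epsilon v$ therefore increase to a fixed point $q^+$ that does not depend on $\epsilon$. It is the least fixed point above $q$ that is positive on $U$.

\begin{defn}[Stairs]
Put $q^{(0)}=0$ and $q^{(k+1)}=(q^{(k)})^+$. Write $A_k,U_k,J_k$ for the objects attached to $q^{(k)}$. The sequence ends at the first index $L$ with $U_L=\emptyset$. The model is \emph{regular} if, for each $k\le L$, the restriction of $J_k$ to $U_k^c$ has spectral radius less than $1$.
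\end{defn}

The last stair $q^{(L)}$ is the fixed point that describes Bayes-AMP from an uninformative start. Regularity is generic, as we prove in App.~\ref{app:reg}.

\begin{prop}\label{prop:reg}
The model with strengths $(\theta\lambda_e)_e$ is regular for all but finitely many $\theta>0$.
\end{prop}

\myparagraph{Diagrams ---} Fix the target species $s$. A \emph{diagram} $G$ has a root with two ordered legs of species $s$, and $d(G)$ nodes. Each node has a channel type $e$ and the ordered legs of $e$. Some disjoint pairs of legs of equal species are joined by \emph{bonds}, and the resulting graph must be connected. The other legs are \emph{leaves}. Diagrams are taken up to isomorphism. Since they are rooted and connected, and their legs are ordered, they have no nontrivial automorphisms. The cycle rank is $\cyc(G)=\#\{\text{bonds}\}-d(G)$.

A \emph{tree} is a diagram of cycle rank $0$, and $\emptyset$ denotes the bare root. The bonds and leaves of a tree are its \emph{edges}. Each node of a tree is entered from the root through one leg $a$, and so corresponds to a move $(e,a)$. We set
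\[
W(T)=\prod_{\text{nodes }(e,a)\text{ of }T}\Big(\lambda_e\prod_{b\ne a}\alpha_{s(e,b)}\Big).
\]
For a leaf $\ell$ of $T$, let $\mathrm{Ext}(T,\ell)$ be the set of trees obtained by attaching one node at $\ell$. It has one element for each move of the species of $\ell$.

\section{The staircase law}\label{sec:stair}

\begin{theorem}\label{th:stair}
Consider a regular model \eqref{eq:model} and $0\le k\le L$. Suppose that $D/(\log N)^k\to\infty$. If $k<L$, suppose also that $D=o((\log N)^{k+1})$, and if $k=L$, that $D\le N^{1/23}$. Then for every species $s$,
\[
\lim_{N\to\infty}\MMSE_s^{\le D}=1-\big(q_s^{(k)}\big)^2 .
\]
Moreover, for each $\delta>0$, some degree $O((\log N)^k)$ achieves error at most $1-(q_s^{(k)})^2+\delta$ for large $N$. This last statement does not need regularity.
\end{theorem}
\begin{proof}
The lower bound is proved in App.~\ref{app:lower}, with the tools of App.~\ref{app:cert}. The upper bound is proved in App.~\ref{app:upper}.
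\end{proof}

The mechanism is as follows. To leave an unstable fixed point, a polynomial needs a path of about $\log N$ observations. At stage $k+1$, a positive fraction of the observations on this path must be contracted with estimates that only became available at stage $k$. An algorithm computes such an estimate once and reuses it. A polynomial pays its degree at every use. The lower bound shows that no cancellation or sharing between modalities avoids this.

Every exponent occurs. Take $\alpha_s=1$, the matrix $(1,1)$, and the tensors $(k-1,k,k)$ for $2\le k\le L$, all of strength $\lambda\ge2$. The Perron root of species $k+1$ at stair $k\ge1$ is $2\lambda q^{(k)}_k$, and by induction $q_k^{(k)}\ge1/2$ and $A_k=\{1,\dots,k\}$. For generic $\lambda$, weak recovery of $w_L$ thus has degree complexity $\Theta((\log N)^L)$.

\section{Exact degree profile of the matrix-tensor model}\label{sec:exact}

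We now specialize to the model of \cite{tmzk}. Define
\[
\mu_1=\frac{\sqrt{\alpha_2}}{\Delta_m},\qquad \hat q_1=\frac{1-\mu_1^{-2}}{1+\Delta_m/\alpha_2},\qquad \hat q_2=\frac{1-\mu_1^{-2}}{1+\Delta_m},
\]
\[
\mu_2=\frac{\sqrt{\alpha_3\alpha_4}\,\hat q_1}{\Delta_t},\qquad \hat q_3=\frac{1-\mu_2^{-2}}{1+\Delta_t/(\alpha_4\hat q_1)},\qquad \hat q_4=\frac{1-\mu_2^{-2}}{1+\Delta_t/(\alpha_3\hat q_1)} .
\]
We assume $\mu_1,\mu_2>1$, which is the matrix and tensor recovery region of \cite{tmzk}. The $\hat q_s$ are the squared overlaps computed there for sequential PCA, so this method has error $1-\hat q_s^2$ after optimal scaling. There are two stages: $q^{(1)}=(\hat q_1,\hat q_2,0,0)$, and $q^{(2)}$ is the least fixed point with four positive entries.

\begin{defn}[Capacity]
A \emph{flow} is a real function $\nu$ on trees such that $\nu(T)=\sum_{T'\in\mathrm{Ext}(T,\ell)}\nu(T')$ for every tree $T$ and every leaf $\ell$ of $T$. Its energy is $\cE(\nu)=\sum_T\nu(T)^2/W(T)$. Let $\cH_n$ be the space of flows of finite energy that vanish on all trees with more than $2n$ leaves of species in $\{3,4\}$. We set
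\[
\Capa_{s,n}=\sup_{0\ne\nu\in\cH_n}\frac{\nu(\emptyset)^2}{\cE(\nu)},
\]
with value $0$ if $\cH_n=\{0\}$.
\end{defn}

\begin{theorem}\label{th:exact}
Assume $\mu_1,\mu_2>1$. Fix a species $s$ and $\epsilon>0$, and let
\[
D_1=\frac{\log N}{\log\mu_1},\qquad D_2=\frac{\log^2N}{2\log\mu_1\log\mu_2}.
\]
Then, for every fixed integer $n\ge1$,
\[
\lim_{N\to\infty}\MMSE_s^{\le D}=
\begin{cases}
1 & \text{if } D\le(1-\epsilon)D_1,\\
1-\Capa_{s,0} & \text{if } (1+\epsilon)D_1\le D\le(1-\epsilon)D_2,\\
1-\Capa_{s,n} & \text{if } (n+\epsilon)D_2\le D\le(n+1-\epsilon)D_2 .
\end{cases}
\]
The capacities satisfy:
\begin{enumerate}[label=(\roman*)]
\item $\Capa_{s,0}=(q_s^{(1)})^2$;
\item $\Capa_{s,1}=\hat q_s^{\,2}<\Capa_{s,2}$ for $s\in\{3,4\}$;
\item $\Capa_{s,n}<(q_s^{(2)})^2$ for every $n$, and $\Capa_{s,n}\uparrow(q_s^{(2)})^2$ as $n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See App.~\ref{app:exact}.
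\end{proof}

Each multiple of $D_2$ pays for one more pair of uses of the tensor factors. The first pair produces the output $w_3w_3^T$. Further pairs feed the tensor back into the estimate of the shared vector, which Bayes-AMP does and sequential PCA does not. By (iii), the profile has infinitely many jumps.

\section{Conclusion}

In Gaussian multi-modal spiked models, the stages of the curriculum can be read off the optimal error of polynomial estimators. Each intermediate fixed point of state evolution gives the exact optimal error over a whole range of degrees, even though it is unstable. In the matrix-tensor model we also located the jumps and computed the error between them. For a general model, the limit at $D\asymp(\log N)^k$ remains open. So does the extension of the law to other priors.

\appendix

\section{Stability of the stairs}\label{app:reg}

We prove Proposition~\ref{prop:reg}. The description of $q^+$ as a least fixed point shows that each $q^{(k)}$ is a semialgebraic function of $\theta$. After removing finitely many points, we may work on one of finitely many intervals on which $L$, $A_k$ and $U_k$ are constant and each $q^{(k)}$ is $C^1$.

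On such an interval $q^{(k)}$ is nondecreasing, by induction on $k$. Indeed, for $\theta<\theta'$ the vector $q'=q^{(k+1)}(\theta')$ satisfies $F_\theta(q')\le q'$ and dominates $q^{(k)}(\theta)+\epsilon v$ for small $\epsilon$. So it dominates $q^{(k+1)}(\theta)$.

Differentiating the fixed point equation gives $\dot q=J_k\dot q+\partial_\theta F$, and $\partial_\theta F>0$ on $A_k$. Thus $\dot q>J_k\dot q\ge0$ on $A_k$, and the spectral radius of $J_k$ on $A_k$ is less than $1$. On $A_k^c$, each nonzero Perron root is strictly increasing in $\theta$, so it equals $1$ at most once. \qed

\section{Certificates and their norms}\label{app:cert}

\subsection{Duality}

Introduce formal tensors $t_e$ of the same shapes as the $Y_e$, and put $H=\sum_e\langle t_e,Y_e-Z_e\rangle$. This is a polynomial in $(w,t)$. We work with $N_s\times N_s$ matrices of power series in $t$, whose coefficients are polynomials in $w$. Terms of degree above $D$ in $t$ are always discarded. Write $\Phi\simeq\Psi$ if $\E_w[e^H\Phi]=\E_w[e^H\Psi]$ up to degree $D$. Define
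\[
\|\Psi\|^2=N_s^{-2}\,\E_{w,t}\|\Psi(w,t)\|_F^2,
\]
where the entries of $t$ are independent standard \emph{complex} Gaussians. The next lemma is the duality of \cite{sw25,fjsw} in terms of generating functions.

\begin{lemma}\label{lem:dual}
If $\Psi\simeq w_sw_s^T$, then $\MMSE_s^{\le D}\ge1-\|\Psi\|^2$.
\end{lemma}
\begin{proof}
Let $\psi(w,Z)$ be obtained from $\Psi$ by replacing each monomial $t^{\mathbf n}$ by the Hermite polynomial $\mathrm{He}_{\mathbf n}(Z)$. Both families are orthogonal with squared norms $\mathbf n!$, so $N_s^{-2}\E\|\psi\|_F^2=\|\Psi\|^2$. Also $\E_Z[e^{\langle t,Y\rangle-\langle t,t\rangle/2}\psi]=e^H\Psi$. Comparing coefficients gives $\E[\mathrm{He}_{\mathbf n}(Y)(\psi-w_sw_s^T)]=0$ for $|\mathbf n|\le D$. Hence, for $\deg f\le D$,
\[
\E\|f-w_sw_s^T\|_F^2=\E\|w_s\|^4-\E\|\psi\|_F^2+\E\|f-\psi\|_F^2 .\qedhere
\]
\end{proof}

\subsection{The expansion around a fixed point}

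A diagram $G$ defines a matrix $V_G(w,t)$. Put $\sqrt{\lambda_e}N^{-(p_e-1)/2}t_e$ at each node of type $e$, contract the indices along the bonds, and contract each leaf with the latent vector of its species. The two root legs carry the row and column indices. In particular $V_\emptyset=w_sw_s^T$.

Let $q$ be a vector with entries in $[0,1]$. For each species $r$ put $\hat w_r=q_rw_r+\sqrt{q_r(1-q_r)}\,g_r$, with independent standard Gaussian vectors $g_r$. Given $\hat w$, the vector $w_r$ has law $\mathsf N(\hat w_r,(1-q_r)I)$. Define
\[
K_q\Phi=\E\bigg[\frac{\E[e^H\Phi\mid\hat w]}{\E[e^H\mid\hat w]}\ \bigg|\ w\bigg].
\]
The denominator has constant term $1$, so the quotient is a formal series. The tower property gives $K_q\Phi\simeq\Phi$.

Apply Wick's formula to the inner expectations. The components that are not connected to the root cancel against the denominator. Then apply Wick's formula to the outer expectation. We find that $K_qV_{G_0}$ is the weighted sum of the $V_G$ over all ways of doing the following.
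\begin{enumerate}[label=(\alph*)]
\item Add nodes and \emph{strong} bonds to $G_0$, so that the result is connected. A strong bond of species $r$ has weight $1-q_r$.
\item Add \emph{weak} bonds between some of the remaining leaves. A weak bond has weight $q_r(1-q_r)$, and each leaf left at the end has weight $q_r$.
\end{enumerate}
There are no symmetry factors: the factorials in $e^H$ cancel the labellings of the new nodes. If some such construction of $G$ has nonzero weight, we say that $G$ \emph{arises from} $G_0$.

\begin{lemma}\label{lem:cyc}
Let $A$ satisfy \eqref{eq:closed}, and let $q$ vanish outside $A$. If $G_0$ has $j$ leaves of species outside $A$ and $G$ arises from $G_0$, then $\cyc(G)\ge j/2$.
\end{lemma}
\begin{proof}
The diagram $G$ has no leaf of species outside $A$. Contract $G_0$ to one vertex, and keep only the new bonds of species outside $A$. The contracted vertex has degree $j$. By \eqref{eq:closed}, every other vertex has degree $0$ or at least $2$. If $h$ of them have positive degree, there are at least $h+j/2$ bonds on $h+1$ vertices. Deletions and contractions do not increase the cycle rank.
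\end{proof}

\begin{lemma}\label{lem:coef}
Let $\Phi$ be obtained from a fixed $V_T$ by a bounded number of operators $K_{q'}$ and deletions of terms. Write $K_q\Phi=\sum_Gc_GV_G$. Assume either that $\Phi=V_\emptyset$, or that $d(G_0)+1\le C\cyc(G)$ whenever $G$ arises from a term $G_0$ of $\Phi$. Then, for any fixed positive numbers $\beta_r\ge1-q_r$,
\[
0\le c_G\le(C'D)^{\cyc(G)}\prod_{\rm bonds}\beta_r\prod_{\rm leaves}q_r ,
\]
where $r$ is the species of the bond or leaf.
\end{lemma}
\begin{proof}
Removing the weak bonds leaves $G$ connected, so there are at most $\cyc(G)$ of them. They can be chosen in at most $(CD)^{\cyc(G)}$ ways. This proves the first case.

For the second case, let $d_0=d(G_0)$. The history of $G_0$ is determined by the step and the kind of each of its bonds, and has weight at most $1$. So the coefficient of $G_0$ in $\Phi$ is at most $C^{d_0+1}$. The diagram $G$ has at most $2^{pd_0+2}$ subdiagrams with $d_0$ nodes: explore from the root, and decide at each leg whether to keep its bond. Inserting the factors $\beta_r$ for the bonds of $G_0$ costs another $C^{d_0+1}$. The sum of these costs over $d_0+1\le C\cyc(G)$ is at most $C''^{\,\cyc(G)}$.
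\end{proof}

\subsection{Norms}

Fix positive \emph{weights} $\beta_r,\xi_r,z_e$, and put
\[
\omega(G)=\prod_{\rm nodes}\sqrt{z_e}\prod_{\rm bonds}\beta_r\prod_{\rm leaves}\xi_r .
\]
Let $\gamma^z$ be the map $\gamma$ with $\lambda_e$ replaced by $z_e\lambda_e$. A \emph{supersolution} is a vector $Q\ge0$ such that
\begin{equation}\label{eq:super}
\xi_r^2+\beta_r^2\gamma_r^z(Q)\le Q_r\quad\text{for all }r.
\end{equation}
Each edge of a tree is either a leaf or a bond followed by a move. Induction on the depth therefore gives
\begin{equation}\label{eq:treesum}
\sum_{\text{trees }T}\omega(T)^2\,W(T)\le Q_s^2 .
\end{equation}

We will find supersolutions by \emph{perturbation}. Suppose the weights depend continuously on $\eta\ge0$. Suppose that at $\eta=0$ the left side of \eqref{eq:super} fixes a vector $q$, with a Jacobian $M$ of spectral radius less than $1$. Take $u>0$ with $Mu<u$. For small $\delta>0$, the vector $Q=q+\delta u$ satisfies \eqref{eq:super} strictly at $\eta=0$, and hence for all small $\eta>0$.

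\begin{lemma}\label{lem:norm}
Let $Q$ be a supersolution, $\Lambda\ge1$, and $\Psi=\sum_Gc_GV_G$ with $|c_G|\le\Lambda^{\cyc(G)}\omega(G)$. If $\Lambda^2D^{20}=o(N)$, then $\|\Psi\|^2\le Q_s^2+o(1)$. If in addition no tree appears in $\Psi$, then $\|\Psi\|=o(1)$.

For fixed diagrams, $\langle V_G,V_{G'}\rangle$ tends to $W(G)$ if $G=G'$ is a tree, and to $0$ otherwise.
\end{lemma}
\begin{proof}
By Wick's formula, $\langle V_G,V_{G'}\rangle$ is a sum over type-preserving bijections $\sigma$ between the nodes of $G$ and $G'$, and over species-preserving pairings $\pi$ of all the leaves of $G$ and $G'$. Use $\sigma$ to identify the two sets of legs. The bonds of $G$, the bonds of $G'$ and the pairs of $\pi$ generate a partition of the legs into \emph{classes}, each carrying one free index. The term equals
\begin{equation}\label{eq:wick}
N_s^{-2}\prod_{\rm nodes}\lambda_eN^{1-p_e}\prod_{\rm classes}N_r\ \le\ \frac{N^2}{N_s^2}\,N^{-\chi}\prod_{\rm nodes}\lambda_e\prod_{\rm classes}\alpha_r ,
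\end{equation}
where $\chi=2+\sum_{\rm nodes}(p_e-1)-\#\{\text{classes}\}$.

Call the bonds and leaves of $G$ its \emph{parts}. There are $2+\sum(p_e-1)-\cyc(G)$ parts, and each class is a union of parts. Hence
\[
\chi=\cyc(G)+\sum_{\rm classes}\big(\#\{\text{parts of $G$ in the class}\}-1\big),
\]
and the same holds for $G'$. A class with $h\ge2$ parts has at most $2h\le4(h-1)$ legs. So at most $8\chi$ legs lie in classes that fail to be a single part in both $G$ and $G'$.

Cut $\cyc(G)\le\chi$ bonds of $G$ into leaves, so as to obtain a tree $T$. Let $X$ consist of the legs just counted and the legs of the cut bonds, so that $|X|\le10\chi$. Outside $X$, both diagrams agree with $T$, and $\pi$ pairs each leaf with its copy. On $X$ and its copy, the bonds and $\pi$ form a perfect matching with $|X|$ pairs, each marked as a bond or as a pair of $\pi$. Therefore at most $(CD)^{20\chi}$ tuples $(G,G',\sigma,\pi)$ lead to given $T$ and $\chi$.

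Only the factors involving $X$ differ from those of $T$. So each tuple contributes to $\|\Psi\|^2$ at most
\[
(\alpha_sN/N_s)^2\,(C\Lambda^2/N)^{\chi}\,\omega(T)^2W(T).
\]
Now sum over $T$ by \eqref{eq:treesum}, and then over $\chi$. The value $\chi=0$ occurs only when $G=G'$ is a tree, and then for a single $(\sigma,\pi)$. This proves all the claims.
\end{proof}

\section{The lower bound in Theorem~\ref{th:stair}}\label{app:lower}

\myparagraph{The last stair.} Let $k=L$ and $q=q^{(L)}$, and take $\Psi=K_qV_\emptyset$. Use the weights $\beta=1-q+\eta$, $\xi=q+\eta$ and $z=1$. Since $\gamma_r(q)=q_r/(1-q_r)$, at $\eta=0$ the left side of \eqref{eq:super} fixes $q$, with Jacobian $J_L$. By regularity and perturbation, there are supersolutions arbitrarily close to $q$. Lemmas~\ref{lem:coef} and~\ref{lem:norm} apply with $\Lambda=CD$, because $D^{22}=o(N)$. Lemma~\ref{lem:dual} concludes.

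\myparagraph{Intermediate stairs.} Let $k<L$. We descend the stairs in rounds $m=k,k-1,\dots,0$, followed by a final round. Put
\[
B_k=A_k^c,\qquad B_m=A_{m+1}\setminus A_m\quad(m<k),\qquad \bar q^{\,m}=q^{(m)}+\mathbf 1_{B_m},\qquad \bar q^{\,-1}=0 .
\]
Round $m$ thus reveals the species in $B_m$ completely. Note that $U_m\subseteq B_m$, and that $\bar q^{\,m-1}$ vanishes outside $A_m$.

In round $m\ge0$ use the weights
\[
\beta=1-\bar q^{\,m}+\eta,\qquad \xi=q^{(m)}+\eta,\qquad z=1+\eta,
\]
and write $\omega_m$ for the corresponding function $\omega$. At $\eta=0$ the left side of \eqref{eq:super} fixes $q^{(m)}$. Its Jacobian is $J_m$ with the rows in $B_m$ set to zero, which has spectral radius less than $1$ by regularity. Given $\delta>0$, fix $\eta\in(0,1)$ so small that every round has a supersolution, and that of round $k$ satisfies $Q_s\le q_s^{(k)}+\delta$.

Let $j_m(G)$ be the number of leaves of $G$ of species in $B_m$, and set
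\[
\rho_m(G)=(1+\eta)^{-d(G)/2}\,\eta^{-j_m(G)} .
\]
Start from $\Phi_{k+1}=V_\emptyset$. In round $m$ write
\[
K_{\bar q^{\,m}}\Phi_{m+1}=\Psi_m+\Phi_m,
\]
where $\Psi_m$ collects the terms with $\rho_m(G)\le N^{\cyc(G)/4}$. In the final round put $\Psi_{-1}=K_0\Phi_0$. Then $V_\emptyset\simeq\sum_{m=-1}^k\Psi_m$.

Every term $G_0$ of $\Phi_m$, for $m\le k$, satisfies $j_m(G_0)\ge1$ and
\[
j_m(G_0)\ge c\,\big(d(G_0)+\cyc(G_0)\log N\big).
\]
These leaves have species outside $A_m$. By Lemma~\ref{lem:cyc}, any $G$ that arises from $G_0$ in the next round has
\begin{equation}\label{eq:growth}
\cyc(G)\ge c\,\big(1+d(G_0)+\cyc(G_0)\log N\big).
\end{equation}
This has two consequences.

First, Lemma~\ref{lem:coef} applies in every round. For $m\ge0$ it bounds the coefficients by $(CD)^{\cyc(G)}\rho_m(G)\,\omega_m(G)$. So Lemma~\ref{lem:norm} applies to $\Psi_m$ with $\Lambda=CDN^{1/4}$. It gives $\|\Psi_k\|\le q_s^{(k)}+\delta+o(1)$. By \eqref{eq:growth} no trees appear after round $k$, so $\|\Psi_m\|=o(1)$ for $0\le m<k$.

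Second, the cycle rank is at least $1$ in the round after round $k$, and it is multiplied by at least $c\log N$ in each later round. Every term of $\Psi_{-1}$ thus has $\cyc(G)\ge(c\log N)^k$. For this round take $\beta=\xi=1$, and a constant $z<1$ so small that the constant vector $2$ is a supersolution. The coefficients are at most $(CD)^{\cyc(G)}z^{-D/2}\omega(G)$. Since $D=o((\log N)^{k+1})$, we have $z^{-D/2}\le N^{\cyc(G)/4}$ for large $N$. Lemma~\ref{lem:norm} gives $\|\Psi_{-1}\|=o(1)$.

By Lemma~\ref{lem:dual}, $\liminf\MMSE_s^{\le D}\ge1-(q_s^{(k)}+\delta)^2$. Now let $\delta\to0$. \qed

\section{Polynomials from state evolution}\label{app:upper}

We show that any run of state evolution from overlaps of order $N^{-1/2}$ can be realized by a polynomial. Its degree is controlled by the size of the run, written out as a formula.

\begin{defn}
A \emph{schedule} is a finite rooted tree of \emph{slots}. Each slot $o$ has a value $q^o$, which is a vector indexed by species with entries in $\{0\}\cup[N^{-2/3},1]$. At a terminal slot we require $q^o_r\le N_r^{-1/2}$.

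At any other slot, each species $r$ with $q_r^o>0$ has a set of allowed moves $(e,a)$ of species $r$. Each allowed move comes with an injection $b\mapsto o_b$ from the legs $b\ne a$ to the children of $o$. We require
\[
g_{e,a}:=\lambda_e\prod_{b\ne a}\alpha_{s(e,b)}\,q^{o_b}_{s(e,b)}>0,\qquad q_r^o\le\frac{g}{1+g},\quad\text{where }g=\sum_{\text{allowed}}g_{e,a}.
\]
Finally, neither the top slot nor any of its children is terminal, and no slot has two terminal children.
\end{defn}

A schedule generates a random tree as follows. Place an edge of species $s$ at the top slot. An edge at a nonterminal slot chooses an allowed move with probability $\pi=g_{e,a}/g$. It receives a node of type $e$, attached by the leg $a$. The other legs become edges at the slots $o_b$. The edges at terminal slots are called \emph{seeds}.

\begin{lemma}\label{lem:upper}
Take two schedules with $M\le(\log N)^C$ slots in total, whose top values satisfy $q_s,q_s'\ge c$. For $i\ne j$ there is a polynomial $f_{ij}$ of degree at most $2M$ with
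\[
\E[f_{ij}\,w_{s,i}w_{s,j}]=1,\qquad \E f_{ij}^2\le\frac{1+o(1)}{q_sq_s'} .
\]
If the two random trees together always have an even number of seeds of each species, the degree is at most $M$.
\end{lemma}

\begin{proof}
\emph{Construction.} The \emph{parity} of a random tree records its number of seeds of each species modulo $2$. Draw independent trees $\tau_1,\tau_2$ from the two schedules, each conditioned to have a parity whose probability is at least $1/\log N$. Draw $\tau_3,\tau_4$ from the same two schedules, conditioned to have the parities of $\tau_1,\tau_2$. Relative to independent unconditioned trees, the density of $(\tau_1,\tau_2)$ is at most $1+o(1)$, and that of all four trees is at most $2\log^2N$. In the even case, omit the conditioning and omit $\tau_3,\tau_4$.

Merge the top edges of $\tau_3$ and $\tau_4$ into one edge. Merge the seeds in pairs of equal species, by any fixed rule. Label the top edges of $\tau_1,\tau_2$ by $i,j$. Label all other edges by uniformly random coordinates of their species, with all labels distinct. Each node now specifies an entry $I$ of some $Y_e$, and distinct nodes specify distinct entries. Let $\cG$ be this random set of entries. Rescale each entry as $\tilde Y_I=w_I+\sigma_IZ_I$, where $w_I$ is the product of the latent coordinates in $I$ and $\sigma_I^2=N^{p_e-1}/\lambda_e$. Define
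\[
f_{ij}=\E_{\cG}\prod_{I\in\cG}\tilde Y_I .
\]
Every label other than $i,j$ occurs exactly twice, which gives the first identity.

\emph{The second moment.} Let $\cG'$ be an independent copy of $\cG$. Write $w_\cI$ and $\sigma_\cI$ for products over a set $\cI$ of entries. Expanding in the noise gives
\[
\E f_{ij}^2=\sum_{\cI}\sigma_\cI^2\ \E\big[\mathbf 1\{\cI\subseteq\cG\cap\cG'\}\,w_{\cG\setminus\cI}\,w_{\cG'\setminus\cI}\big].
\]
The monomial in $w$ has expectation $3^h$. Here $h$ counts the labels, other than $i,j$, that occur in both $\cG$ and $\cG'$ but not in $\cI$. Condition on the unlabelled graphs and on the positions of $\cI$ in them. The remaining labels are uniform, so the conditional mean of $3^h$ lies between $1$ and $(1+CM/N)^{CM}$. Thus
\begin{equation}\label{eq:second}
\E f_{ij}^2=(1+o(1))\sum_\cI\sigma_\cI^2\,\PP(\cI\subseteq\cG)^2 .
\end{equation}

If $\cI\subseteq\cG$, the nodes carrying $\cI$ form a forest in the four trees before merging. Its \emph{pattern} $P$ lists the tree, the slot and the move of each of these nodes. A component of $P$ is \emph{free} if it contains the top node of neither $\tau_1$ nor $\tau_2$. The \emph{anchor} of a free component is the entry, tree, slot and move of its top node.

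The set $\cI$ and the anchors determine $P$ and its labels, by following the labels downwards from $i$, $j$ and the anchors. For given $\cI$ there are at most $(CM^2)^n$ choices of $n$ anchors. Apply the Cauchy--Schwarz inequality to the sum over these choices, with weights $N^{-n/6}$. Since $\sum_{n\ge0}(CM^2N^{-1/6})^n=1+o(1)$, the sum in \eqref{eq:second} is at most
\[
(1+o(1))\sum_{\text{labelled patterns}}N^{n(P)/6}\,\sigma_P^2\ \PP(\text{the labelled pattern occurs})^2,
\]
where $n(P)$ is the number of free components.

Call the seeds and the top edges of $\tau_3,\tau_4$ \emph{loose}. Let $\mathfrak m$ record which loose edges of $P$ are merged with each other. Given $(P,\mathfrak m)$, summing the squared probability over the labels gives a factor $N_r^{-1}$ for each edge not labelled $i$ or $j$, up to an overall factor $1+o(1)$. A merged pair counts as one edge. We may count it as two edges if we give every loose edge an extra factor $\sqrt{N_r}$. Also $\sum_{\mathfrak m}\PP(P,\mathfrak m)^2\le\PP(P)^2$. For independent unconditioned trees, $\PP(P)\le\prod_{\rm nodes}\pi$. Apart from the squared density and a factor $1+o(1)$, the pattern $P$ therefore contributes at most
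\begin{equation}\label{eq:pattern}
\prod_{\rm nodes}\frac{\pi^2}{\lambda_e\prod_{b\ne a}\alpha_{s(e,b)}}\ \prod_{\text{loose edges}}\sqrt{N_r}\ \prod_{\text{free components}}\frac{N^{1/6}}{N_r}.
\end{equation}
In the last product, $r$ is the species of the top edge of the component.

Let $R_r^o$ be the sum of the products of node and seed factors, over all connected patterns, possibly empty, that hang from an edge of species $r$ at the slot $o$. We claim that $R_r^o\le1/q_r^o$. At a terminal slot, $R_r^o=\sqrt{N_r}$. At any other slot, by induction,
\[
R_r^o=1+\sum_{\text{allowed}}\frac{g_{e,a}^2}{g^2}\,\frac{\prod_{b\ne a}R^{o_b}_{s(e,b)}}{\lambda_e\prod_{b\ne a}\alpha_{s(e,b)}}\le1+\sum_{\text{allowed}}\frac{g_{e,a}}{g^2}=1+\frac1g\le\frac1{q_r^o}.
\]
So the patterns without free components contribute at most $(1+o(1))/(q_sq_s')$.

The free components with a given top slot have total weight at most $CN^{1/6}N^{-1}N^{2/3}=CN^{-1/6}$. This also covers the tops of $\tau_3,\tau_4$, where $R=O(1)$ and there is an extra factor $\sqrt{N_s}$. The remaining patterns thus contribute at most $C\log^4N\,(e^{CMN^{-1/6}}-1)=o(1)$.
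\end{proof}

\myparagraph{The upper bound in Theorem~\ref{th:stair}.} We claim that for $k\ge1$ there are schedules with $O((\log N)^k)$ slots whose top value is independent of $N$, has support $A_k$, and is arbitrarily close to $q^{(k)}$. Suppose that $\mathcal S$ is such a schedule for $k$, with top value $q'$. For $k=0$, take $q'=0$ and no schedule. We build one for $k+1$.

Let $v$ be the sum of Perron vectors at $q^{(k)}$. Choose $1<\kappa_0<\kappa$ below all the Perron roots in $U_k$. Fix a small $\epsilon$ with $\kappa/(1+\kappa\epsilon\|v\|_\infty)\ge\kappa_0$. If $q'$ is close enough to $q^{(k)}$, the matrix $J'=(\partial_{r'}\gamma_r(q'))_{r,r'\in U_k}$ satisfies $J'v\ge\kappa v$.

Form a path of slots with values $\epsilon v,\ \epsilon\kappa_0^{-1}v,\ \epsilon\kappa_0^{-2}v,\dots$ Stop at the first value that is allowed at a terminal slot. This takes $O(\log N)$ steps. Give each nonterminal slot of the path $p-2$ copies of $\mathcal S$ as further children. At these slots, allow the moves in which exactly one of the other legs has species outside $A_k$. Send that leg down the path, and send the remaining legs to the copies of $\mathcal S$. If the next slot has value $\theta v$, then $g=\theta(J'v)_r$, and so $g/(1+g)\ge\kappa_0\theta v_r$. This is a schedule with top value $\epsilon v$ and $O((\log N)^{k+1})$ slots.

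Now create a new slot whose children are $p-1$ copies of this schedule and $p-1$ copies of $\mathcal S$. Allow all moves with $g_{e,a}>0$. This slot can be given the value $F(q'+\epsilon v)$. In the same way, each further application of $F$ multiplies the size by a constant. Choose $h$ such that $F^h(q^{(k)}+\epsilon v)$ is close to $q^{(k+1)}$, and then choose $q'$ close to $q^{(k)}$. The vector $F^h(q'+\epsilon v)$ is then close to $q^{(k+1)}$, and by \eqref{eq:closed} its support is $A_{k+1}$. This proves the claim.

For $s\in A_k$, apply Lemma~\ref{lem:upper} to two copies of a schedule with top value $q$. The estimator with entries $q_s^2f_{ij}$ and zero diagonal has error at most $1-q_s^2+o(1)$. For $s\notin A_k$, use the zero estimator. \qed

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

Call a leg or edge \emph{late} if its species is $3$ or $4$. The root and every node have an even number of late legs. Hence every diagram has an even number of late leaves. Write $d_m(G)$ and $d_t(G)$ for the numbers of matrix and tensor nodes.

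At $q=0$ the spectral radius of the Jacobian is $\mu_1$. At $q^{(1)}$, the fixed point equations give $(1-\hat q_1)(1-\hat q_2)=\mu_1^{-2}$. The Perron roots there are thus $1/\mu_1$ on $\{1,2\}$ and $\mu_2$ on $\{3,4\}$. Fix $\bar\mu_i>\mu_i$. By perturbation, both of the following systems of weights have supersolutions for small $\eta>0$:
\begin{align*}
\omega_0:&\quad\beta=1,\quad\xi=\eta,\quad z_m=z_t=1/\bar\mu_1;\\
\omega_1:&\quad\beta=1-q^{(1)}+\eta,\quad\xi=q^{(1)}+\eta,\quad z_m=1+\eta,\quad z_t=1/\bar\mu_2 .
\end{align*}

\subsection{Lower bounds}

The diagrams produced by $K_0$ have no leaves. Counting legs shows that they satisfy
\begin{equation}\label{eq:leafless}
\cyc(G)=1+d_t(G)/2 .
\end{equation}
In $K_0V_\emptyset$ each of them has coefficient $1\le\bar\mu_1^{D/2}\omega_0(G)$. Suppose that $D\le(1-\epsilon)D_1$, and take $\bar\mu_1$ close to $\mu_1$. Lemma~\ref{lem:norm} with $\Lambda=\bar\mu_1^{D/2}$ gives $\|K_0V_\emptyset\|\to0$. This proves the first line of the theorem.

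The other lower bounds rest on the following lemma.

\begin{lemma}\label{lem:null}
Let $n\ge0$ and $D\le(n+1-\epsilon)D_2$. If a fixed tree $T$ has more than $2n$ late leaves, then $V_T\simeq\Psi$ for some $\Psi$ with $\|\Psi\|\to0$.
\end{lemma}
\begin{proof}
The tree has at least $2n+2$ late leaves. By Lemma~\ref{lem:cyc}, every term of $K_{q^{(1)}}V_T$ has cycle rank at least $n+1$. By Lemma~\ref{lem:coef}, its coefficient is at most $(CD)^{\cyc(G)}\rho(G)\,\omega_1(G)$, where
\[
\rho(G)^2=(1+\eta)^{-d_m(G)}\,\bar\mu_2^{\,d_t(G)} .
\]
Fix a small $\delta>0$. By Lemma~\ref{lem:norm}, the sum of the terms with $\rho(G)^2\le N^{(1-\delta)\cyc(G)}$ has norm $o(1)$. Let $\Phi$ be the sum of the other terms. Each term $G_0$ of $\Phi$ satisfies
\[
d_t(G_0)\log\bar\mu_2>(1-\delta)(n+1)\log N+d_m(G_0)\log(1+\eta).
\]
Apply $K_0$ to $\Phi$. By \eqref{eq:leafless}, any $G$ that arises from $G_0$ has $d(G_0)+1\le C\cyc(G)$ and
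\[
\cyc(G)\ge\frac{(1-\delta)(n+1)\log N}{2\log\bar\mu_2}.
\]
By Lemma~\ref{lem:coef}, its coefficient is at most $(CD)^{\cyc(G)}\bar\mu_1^{D/2}\omega_0(G)$. We have $\bar\mu_1^D\le N^{(1-\delta)\cyc(G)}$ as soon as
\[
D\le\frac{(1-\delta)^2(n+1)\log^2N}{2\log\bar\mu_1\log\bar\mu_2}.
\]
This holds if $\delta$ is small and each $\bar\mu_i$ is close to $\mu_i$. Lemma~\ref{lem:norm} then gives $\|K_0\Phi\|\to0$.
\end{proof}

Consider the Hilbert space of real functions $c$ on trees, with norm $|c|^2=\sum_Tc(T)^2W(T)$. Let $\mathbf e_T$ be the indicator of $T$. Let $\mathcal N$ be the linear span of the vectors
\[
\mathbf e_T\quad(T\text{ has more than }2n\text{ late leaves}),\qquad \mathbf e_T-\sum_{T'\in\mathrm{Ext}(T,\ell)}\mathbf e_{T'}\quad(\ell\text{ is a leaf of }T).
\]
Gaussian integration by parts in $w$ at the leaf $\ell$ gives
\[
V_T\simeq\sum_{T'\in\mathrm{Ext}(T,\ell)}V_{T'}+\sum_GV_G .
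\]
Here $G$ runs over the diagrams obtained by bonding $\ell$ to another leaf of $T$. Each of these has a cycle, and so has norm $o(1)$.

Let $D\le(n+1-\epsilon)D_2$, and fix $c\in\mathbf e_\emptyset+\mathcal N$. By this identity and Lemma~\ref{lem:null}, we have $V_\emptyset\simeq\sum_Tc(T)V_T+\Psi$ with $\|\Psi\|\to0$. Lemma~\ref{lem:dual} and the last part of Lemma~\ref{lem:norm} give $\liminf\MMSE_s^{\le D}\ge1-|c|^2$.

Under the pairing $\sum_Tc(T)\nu(T)$, the dual norm is $\sqrt{\cE(\nu)}$ and the annihilator of $\mathcal N$ is $\cH_n$. By Hilbert space duality, $\inf_{c\in\mathbf e_\emptyset+\mathcal N}|c|^2=\Capa_{s,n}$. This proves the lower bounds.

\subsection{Flows of finite type}

Species $2$, $3$ and $4$ each have a single move. Species $1$ has a matrix move and a tensor move. We call the tensor move of species $1$ a \emph{branching}. It raises the number of late leaves by two, and all other moves preserve that number.

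Let $\Omega_n$ be the set of infinite leafless trees $\Gamma$ all of whose finite subtrees have at most $2n$ late leaves. Subtrees always contain the root. Each $\Gamma\in\Omega_n$ has at most $n$ branchings, and defines a flow $\delta_\Gamma(T)=\mathbf 1\{T\subseteq\Gamma\}$.

For an edge of $\Gamma$, let $R$ be the sum of $1/W$ over the finite subtrees, possibly empty, that hang from it. Then $\cE(\delta_\Gamma)$ is the product of the values of $R$ at the two root edges. If the edge is followed by the move $(e,a)$, then
\begin{equation}\label{eq:R}
R=1+\frac{\prod_{b\ne a}R_b}{\lambda_e\prod_{b\ne a}\alpha_{s(e,b)}} .
\end{equation}
Without branchings, an edge of species $1$ or $2$ is followed by a \emph{path} of matrix nodes. A late edge is followed by a \emph{spine} of tensor nodes, each of which carries one path. Along a path, \eqref{eq:R} is affine, with slope $\mu_1^{-2}$ over two steps. Along a spine it is affine, with slope $\mu_2^{-2}$ over two steps. Summing the geometric series gives
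\begin{equation}\label{eq:Rhat}
R=1/\hat q_r\quad\text{at an edge of species $r$ with no branching below it.}
\end{equation}
In particular $\delta_\Gamma\in\cH_n$.

\begin{lemma}\label{lem:dense}
The span of $\{\delta_\Gamma:\Gamma\in\Omega_n\}$ is dense in $\cH_n$ for the energy norm.
\end{lemma}
\begin{proof}
An \emph{address} of depth $h$ is a route from the root through $h$ nodes, recording the moves and the legs taken. It names an edge in every tree that contains this route. The route \emph{switches} at a node if it passes there from a late edge to a non-late edge, or conversely.

Call $\nu\in\cH_n$ \emph{$(j,h)$-tame} if the following holds whenever $\nu(T)\ne0$: on every route in $T$ whose last node is a branching, the first $j$ switches (or all of them, if there are fewer) have depth at most $h$. Every flow in $\cH_n$ is $(0,0)$-tame. Such a route has at most $2n$ switches, and its last node is one of them. So a $(2n,h)$-tame flow vanishes on all trees with a branching deeper than $h$. By the flow equations it is then a finite combination of the $\delta_\Gamma$. It suffices to approximate a $(j,h)$-tame flow $\nu$ by $(j+1,h')$-tame flows.

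For $h'>h$, let $X$ be the set of addresses of depth $h'$ that have no switch after depth $h$. Every route has exactly one continuation without a switch, so $|X|$ does not depend on $h'$. Let $T_X$ be the tree $T$ with all nodes below the edges in $X$ removed. Define
\[
\nu'(T)=\nu(T_X)\,\mathbf 1\{T\text{ has no branching below }X\}.
\]
Each species has exactly one move that is not a branching, and this move preserves the number of late leaves. Hence $\nu'$ is a flow, and it vanishes on trees with more than $2n$ late leaves. It is $(j+1,h')$-tame, because a route whose first $j$ switches have depth at most $h$, and whose next switch is deeper than $h'$, passes through $X$.

The flows $\nu$ and $\nu'$ agree on the trees that have no edge in $X$. By \eqref{eq:Rhat}, the energy of $\nu'$ on the other trees is at most $(\min_r\hat q_r)^{-|X|}$ times the energy of $\nu$ on them. These trees have at least $h'$ nodes. Therefore $\cE(\nu-\nu')\to0$ as $h'\to\infty$.
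\end{proof}

\subsection{Upper bounds}

Fix $\Gamma\in\Omega_n$ and a small $\delta>0$, and put $h_i=(1+\delta)\log N/(2\log\mu_i)$. Below some fixed depth, $\Gamma$ consists of finitely many paths and of an even number of spines, at most $2n$. Cut each spine after $h_2+O(1)$ nodes, at an edge of species $3$. Cut each path, including those carried by the spines, after $h_1+O(1)$ nodes, at an edge of species $1$. The cut edges are the seeds.

The number of seeds of species $3$ is even. The root and every node have an even number of legs of species in $\{1,2,3\}$. Hence the number of seeds of species $1$ is even too.

Put $R=\sqrt{N_r}$ at the seeds, and propagate upwards by \eqref{eq:R}. The slopes computed above show that $R=1/\hat q_r+o(1)$ at the top of each path, and then at the top of each spine. All values are $O(\sqrt N)$. So the two halves of the cut tree are schedules, with one slot for each edge, one allowed move at each nonterminal slot, and values $1/R$. The number of slots is at most $(2n+o(1))h_1h_2$ if $n\ge1$, and at most $2h_1+O(1)$ if $n=0$.

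The even case of Lemma~\ref{lem:upper} gives a polynomial $f_\Gamma$ for the entry $(i,j)$, with
\begin{equation}\label{eq:fGamma}
\E[f_\Gamma\,w_{s,i}w_{s,j}]=1,\qquad\E f_\Gamma^2\le\cE(\delta_\Gamma)+o(1).
\end{equation}
For small $\delta$, its degree is at most $(n+\epsilon)D_2$ if $n\ge1$, and at most $(1+\epsilon)D_1$ if $n=0$.

We next compute inner products. As in \eqref{eq:second}, expand $f_\Gamma$ and $f_{\Gamma'}$ in the orthogonal monomials $\prod_{I\in\cI}Z_I$. Fix $h$, and consider the sets $\cI$ that form a tree with at most $h$ nodes, rooted at $i,j$ and with distinct labels. The computation that gave \eqref{eq:second} shows that they contribute to $\E[f_\Gamma f_{\Gamma'}]$ the amount
\[
\sum_{T:\ d(T)\le h}\frac{\delta_\Gamma(T)\,\delta_{\Gamma'}(T)}{W(T)}+o(1).
\]
When $\Gamma=\Gamma'$, the bound \eqref{eq:fGamma} shows that the contribution of all other sets vanishes as $N\to\infty$ and then $h\to\infty$. By Cauchy--Schwarz, the same holds when $\Gamma\ne\Gamma'$.

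Consequently, for a finite combination $\nu=\sum c_\Gamma\delta_\Gamma$, the polynomial $f=\sum c_\Gamma f_\Gamma$ has correlation $\nu(\emptyset)$ with $w_{s,i}w_{s,j}$, and $\E f^2\to\cE(\nu)$. Its best multiple has limiting error $1-\nu(\emptyset)^2/\cE(\nu)$. Lemma~\ref{lem:dense} now gives the upper bounds.

\subsection{Values of the capacities}

For $s\in\{3,4\}$ the set $\Omega_0$ is empty, so $\Capa_{s,0}=0$. For $s\in\{1,2\}$ and $n=0$, and for $s\in\{3,4\}$ and $n=1$, the set $\Omega_n$ contains only the tree $\Gamma_0$ without branchings. Its energy is $\hat q_s^{-2}$ by \eqref{eq:Rhat}. Together with Lemma~\ref{lem:dense}, this proves (i) and the equality in (ii). Any $\Gamma\in\Omega_2$ other than $\Gamma_0$ misses some subtree of $\Gamma_0$. So $\cE((1-\theta)\delta_{\Gamma_0}+\theta\delta_\Gamma)$ has negative derivative at $\theta=0$, which gives the inequality in (ii).

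For (iii), let $q=q^{(2)}$, and take the weights $\beta=1-q$, $\xi=q$ and $z=1$. Then $q$ is a supersolution. On $\Gamma\in\Omega_n$, open each edge of species $r$ independently with probability $1-q_r$. The open cluster of the root equals a given $T\subseteq\Gamma$ with probability $\omega(T)$. The tree $\Gamma$ has $O(h)$ edges at depth $h$, and every $q_r$ is positive, so the cluster is almost surely finite. Hence $\sum_T\omega(T)\nu(T)=\nu(\emptyset)$ for $\nu=\delta_\Gamma$. By \eqref{eq:treesum} and Lemma~\ref{lem:dense}, this identity extends to all $\nu\in\cH_n$. Cauchy--Schwarz gives
\[
\Capa_{s,n}\le\sum_{T\text{ with at most }2n\text{ late leaves}}\omega(T)^2W(T)<q_s^2 .
\]
The last inequality follows from \eqref{eq:treesum}, since the omitted terms are positive.

Finally, by the last statement of Theorem~\ref{th:stair}, some degree $O(\log^2N)$ achieves an error within any given $\delta$ of $1-q_s^2$. The lower bounds proved above then force $\Capa_{s,n}\ge q_s^2-\delta$ for large $n$. \qed

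\end{document}
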